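# Maximum Norm Error Estimates for the Lavrentiev Regularization of State Constrained Control Problems with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lavrentiev regularization, with parameter $\varepsilon$, of a control problem for the Poisson equation with pointwise control and state constraints. The exact problem is assumed to have a $C^2$ state bound, a bounded desired state, a Slater point and an interior active set. The two data are perturbed by $\sigma_c$ in $L^\infty$ and $\sigma_d$ in $L^2$, and $\delta=\sigma_c+\sigma_d^2$. In two dimensions, the regularized controls converge uniformly if $\varepsilon\to0$ and $\delta/\varepsilon\to0$, without any further assumption. In three dimensions the same holds if the optimal control is continuous and stays off its bounds on the active set. This statement fails in dimensions four and higher. If, in addition, the free boundary is regular and nondegenerate, the error in two and three dimensions is $O(\sqrt\varepsilon+\delta/\varepsilon)$. For noise in the state bound, this is the exact worst case order for every such problem, and the best parameter choice is $\varepsilon\sim\sigma_c^{2/3}$.

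**Keywords.** Optimal control, state constraints, Lavrentiev regularization, maximum norm estimates, noisy data, parameter choice

**Mathematics Subject Classification (2020).** Primary 49K40, secondary 49M20, 49N10, 35J40, 65J20

## 1. Introduction

Our subject is the optimal control problem

$$
(\mathrm P)\begin{cases}\min J(y,u):=\dfrac12\|y-y_d\|^2_{L^2(\Omega)}+\dfrac\nu2\|u\|^2_{L^2(\Omega)}&\\ \text{subject to}\quad -\Delta y=u&\text{in }\Omega\\ \qquad\qquad y=0&\text{on }\partial\Omega\\ \qquad\qquad a\le u\le b&\text{a.e. in }\Omega\\ \qquad\qquad y_c\le y&\text{in }\Omega'.\end{cases}
$$

Here $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, and $N\in\{2,3\}$ except in Example 6.4. The set $\Omega'$ is open, with closure $K\subset\Omega$. We fix numbers $\nu>0$ and $a<b$, and functions $y_d\in L^\infty(\Omega)$ and $y_c\in C^2(\Omega)$.

Suppose that only perturbed data are available, with

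$$\|y_c^\sigma-y_c\|_{L^\infty(\Omega')}\le\sigma_c,\qquad\|y_d^\sigma-y_d\|_{L^2(\Omega)}\le\sigma_d,\qquad\delta:=\sigma_c+\sigma_d^2 .$$

No smoothness of the perturbations is required. The Lavrentiev type regularization of Meyer, Rösch and Tröltzsch [13] leads to

$$
(\mathrm P_\varepsilon^\sigma)\begin{cases}\min\ \dfrac12\|y-y_d^\sigma\|^2_{L^2(\Omega)}+\dfrac\nu2\|u\|^2_{L^2(\Omega)}&\\ \text{subject to}\quad -\Delta y=u&\text{in }\Omega\\ \qquad\qquad y=0&\text{on }\partial\Omega\\ \qquad\qquad a\le u\le b&\text{a.e. in }\Omega\\ \qquad\qquad y_c^\sigma\le y+\varepsilon u&\text{a.e. in }\Omega'.\end{cases}
$$

Let $\bar u$ and $\bar u_\varepsilon^\sigma$ be the two optimal controls. For $a=0$, and for more general operators and data, Cherednichenko and Rösch [8] proved

$$\|\bar u^\sigma_\varepsilon-\bar u\|_{L^2(\Omega)}^2\le C(\varepsilon+\delta).\tag{1}$$

They inferred that $\varepsilon$ need not be tied to the noise level. At the same time, they reported that computations benefit from balancing noise, regularization and discretization. Estimate (1) cannot identify such a balance, because it is best for $\varepsilon=0$. It also leaves open whether the regularized control is correct pointwise. This is a natural concern, since $\bar u=-\Delta y_c$ in the interior of the active set.

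We answer both questions in the maximum norm. Throughout, we assume that a Slater point exists and that the active set does not meet $\partial\Omega'$.

- For $N=2$, the control $\bar u$ is continuous, and $\bar u_\varepsilon^\sigma\to\bar u$ in $L^\infty(\Omega)$ if $\varepsilon\to0$ and $\delta/\varepsilon\to0$ (Theorem 3.2). The active set is otherwise arbitrary. Multipliers may be nonunique and may contain Dirac measures.
- For $N\le3$, we obtain a quantitative version if $\bar u$ is continuous and $a<\bar u<b$ on the active set (Theorem 4.5). Continuity is necessary. For $N\ge4$, even the convergence statement is false (Example 6.4).
- If, moreover, the free boundary is regular and nondegenerate, then (Theorem 5.3)
$$\|\bar u_\varepsilon^\sigma-\bar u\|_{L^\infty(\Omega)}\le C\Big(\sqrt\varepsilon+\frac\delta\varepsilon\Big).$$
For $\sigma_d=0$ and $\sigma_c\le\varepsilon$, a matching worst case lower bound holds for every such problem (Corollary 6.3). Hence $\varepsilon\sim\sigma_c^{2/3}$ is the best choice, and it gives the order $\sigma_c^{1/3}$.

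Earlier estimates of the Lavrentiev error concern the $L^2$-norm of the control, see [8], Cherednichenko, Krumbiegel and Rösch [7], and Hinze and Meyer [9]. The same is true of the finite element theory in Casas, Mateos and Vexler [6] and in the survey of Brenner [3]. Maximum norm results are known for pure control constraints (Meyer and Rösch [12]), for a fixed $\varepsilon$ and separated active sets (Alt, Griesse, Metla and Rösch [1]), and for limit problems without active constraints (Lorenz and Rösch [10]). We are not aware of an earlier theorem on uniform convergence of the controls as $\varepsilon\to0$ when the state constraint is active.

The obstacle to such a theorem is that (P) is a variational inequality of fourth order and has no comparison principle. We use weighted integral inequalities for $\Delta^2$ instead. This technique goes back to Maz'ya's work on the Dirichlet problem. Lemma 4.3 rests on the identity of Mayboroda and Maz'ya [11], and Lemma 5.1 is related to the estimates of Shen [15]. The continuity proof in Lemma 3.1 adapts an argument of Caffarelli and Friedman [4] to control constraints. The iteration in Lemma 5.2 follows the compactness method of Avellaneda and Lin [2].

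Section 2 collects the optimality conditions. Section 3 treats the planar case. Error estimates for arbitrary and for regular active sets follow in Sections 4 and 5. Section 6 contains the lower bounds. In Section 7 we include a discretization in two dimensions.

## 2. Optimality conditions

Let $S:L^2(\Omega)\to H^1_0(\Omega)\cap C(\bar\Omega)$ be the control-to-state mapping. For a measure $\mu\ge0$ on $K$, we write $S\mu$ for its Green potential.

**Assumption (A).** There are a control $\hat u$ with $a\le\hat u\le b$ and a number $\tau>0$ such that $S\hat u\ge y_c+\tau$ in $\Omega'$. For the unique solution $(\bar y,\bar u)$ of (P), the active set $\mathcal A:=\{x\in K:\bar y(x)=y_c(x)\}$ is nonempty and contained in $\Omega'$.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. The mean of $v$ over the ball $B_r(x)$ is $[v]_{x,r}$. Positive constants $c,C$ may depend on the exact problem, but not on $\varepsilon$ or the perturbations. *The numbers $\varepsilon>0$ and $\delta\ge0$ are always below a threshold that depends only on the exact problem.*

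In particular, $(S+\varepsilon)\hat u\ge y_c^\sigma+\tau/2$ in $\Omega'$. Thus $(\mathrm P^\sigma_\varepsilon)$ has a unique solution, which we call $(y_*,u_*)$ in the proofs. We put

$$e=u_*-\bar u,\qquad z=y_*-\bar y,\qquad w=\bar y-y_c,\qquad w_*=y_*+\varepsilon u_*-y_c^\sigma,$$

$$f=\tfrac1\nu S(y_d-\bar y),\qquad f_*=\tfrac1\nu S(y_d^\sigma-y_*),\qquad H^\sigma=\tfrac1\varepsilon(y_c^\sigma-y_*).$$

Since $\nu(f_*-f,e)=(y_d^\sigma-y_d-z,z)$, we have

$$(f_*-f,e)\le C\sigma_d^2,\qquad\|z\|_\infty+\|f_*-f\|_\infty\le C(\|e\|+\sigma_d).\tag{2}$$

We also use two standard facts about a function with $|\Delta v|\le L$ in $B_r(x)$:

$$|v(x)-[v]_{x,r}|\le CLr^2,\tag{3}$$

$$r|\nabla v(x)|+\sup_{B_{r/2}(x)}v\le C\big(v(x)+Lr^2\big)\quad\text{if }v\ge0\text{ in }B_r(x).\tag{4}$$

Let $\Pi$ be the projection onto $[a,b]$. By a *multiplier* of (P) we mean a measure $\mu\ge0$ supported in $\mathcal A$ such that $\bar u=\Pi(f+S\mu)$. Multipliers exist by the Slater condition, see Casas [5]. We write $q=S\mu$.

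**Lemma 2.1.** *Let* (A) *hold. There is a nonnegative $\lambda\in L^\infty(\Omega')^*$ of norm at most $C$ such that $\langle\lambda,w_*\rangle=0$ and*

$$(u_*-f_*,v-u_*)\ge\langle\lambda,(S+\varepsilon)(v-u_*)\rangle\quad\text{whenever }a\le v\le b.\tag{5}$$

*For every multiplier $\mu$,*

$$\|e\|^2\le C\delta+\langle\mu,y_c-y_*\rangle-\varepsilon\langle\lambda,\bar u\rangle.\tag{6}$$

*In particular,* (1) *holds.*

*Proof.* The multiplier rule for convex problems with a Slater point provides $\lambda$. The choice $v=\hat u$ bounds its norm. The choice $v=\bar u$ gives

$$(u_*-f_*,e)\le\langle\lambda,y_c^\sigma-\bar y-\varepsilon\bar u\rangle\le C\sigma_c-\varepsilon\langle\lambda,\bar u\rangle .$$

We subtract $(\bar u-f,e)\ge\langle\mu,z\rangle=\langle\mu,y_*-y_c\rangle$ and use (2) to obtain (6). Finally, $y_c-y_*\le\sigma_c+\varepsilon b$ on $K$. □

Let $\mu_*$ be the measure obtained by restricting $\lambda$ to $C(K)$, and let $q_*=S\mu_*$.

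**Lemma 2.2.** *Let* (A) *hold. Then $u_*=\Pi(f_*+q_*)$ a.e. outside $\Omega'$, and*

$$u_*=\max\{\Pi(f_*+q_*),H^\sigma\}\quad\text{a.e. in }\Omega'.\tag{7}$$

*On the support of $\mu_*$ we have $y_*-y_c\le\sigma_c+\varepsilon|a|$. If $\operatorname{ess\,sup}_BH^\sigma<b$ for an open set $B\subset\Omega'$, then $\lambda=\mu_*$ is a function on $B$ with $\varepsilon\mu_*\le C$, and $u_*=\Pi(f_*+q_*+\varepsilon\mu_*)$ in $B$.*

*Proof.* By the Yosida–Hewitt theorem [16], $\lambda=\lambda_0+\lambda_s$, where $0\le\lambda_0\in L^1(\Omega')$ and $\lambda_s\ge0$ is concentrated on sets of arbitrarily small measure. Testing (5) with functions that equal $u_*$ on such a set yields $u_*=\Pi(f_*+q_*+\varepsilon\lambda_0)$. Since $w_*=\varepsilon(u_*-H^\sigma)\ge0$ and $\lambda_0w_*=0$, formula (7) follows.

The functional $\lambda$ vanishes on every set where $w_*$ has a positive lower bound. This proves the assertion about the support. If $H^\sigma\le b-2\theta$ in $B$, it also shows that $\lambda$ vanishes on $B\cap\{u_*>b-\theta\}$. For $E\subset B\cap\{u_*\le b-\theta\}$, we take $v=u_*+\theta1_E$ and obtain

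$$\varepsilon\langle\lambda,1_E\rangle\le\int_E(u_*-f_*-q_*)\le C|E|.\qquad□$$

## 3. Uniform convergence in two dimensions

**Lemma 3.1.** *Let $N=2$ and let* (A) *hold. Then $\bar u\in C(\bar\Omega)$.*

*Proof.* Define $U=\Pi(f+q)$ at every point, with $\Pi(\infty)=b$. This function is lower semicontinuous, and it is continuous outside $\mathcal A$. Because $q$ is superharmonic, every point of $\Omega$ is a Lebesgue point of $U$.

For each $t$, the function $\min\{f+q,t\}-C|x|^2$ is bounded and superharmonic. Its Laplacian is therefore a measure without atoms. Since

$$U=\min\{f+q,b\}-\min\{f+q,a\}+a,$$

the same is true of $\Delta^2\bar y=-\Delta U$. The trace-free part of the Hessian of the fundamental solution $\frac1{8\pi}|x|^2\log|x|$ is bounded, and it is continuous off the origin. By dominated convergence, the trace-free part of $D^2\bar y$ is continuous. Hence

$$D^2w=M-\tfrac12UI$$

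with a continuous symmetric matrix field $M$.

Let $x\in\mathcal A$. Then $w(x)=0$ and $\nabla w(x)=0$. As $x$ is a Lebesgue point, $r^{-2}w(x+r\xi)$ converges locally uniformly to $\frac12\xi^T(M(x)-\frac12U(x)I)\xi$. This form is nonnegative. It vanishes at some unit vector if $x$ is not isolated in $\mathcal A$. Thus $U\le2\lambda_{\min}(M)$ on $\mathcal A$, with equality at nonisolated points. It follows that $U|_{\mathcal A}$ is upper semicontinuous.

It remains to prove upper semicontinuity of $U$ at points $x_0\in\mathcal A$ with $U(x_0)<b$. We use the classical Evans–Vasilesco argument. We have $q(x_0)<\infty$, so $\mu(\{x_0\})=0$. Let $x'\in\mathcal A$ be a point nearest to $x$. Then $|x'-\xi|\le2|x-\xi|$ for $\xi\in\mathcal A$. For every $r>0$, this gives

$$q(x)\le q(x')+C\mu(B_r(x_0))+o(1)\quad\text{as }x\to x_0.$$

Consequently $\limsup U(x)\le\limsup U(x')\le U(x_0)$. □

**Theorem 3.2.** *Let $N=2$ and let* (A) *hold. If $\varepsilon\to0$ and $\delta/\varepsilon\to0$, then $\|\bar u_\varepsilon^\sigma-\bar u\|_\infty\to0$, uniformly with respect to the perturbations.*

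*Proof.* Take any sequence of parameters and perturbations as in the statement. It suffices to prove convergence along a subsequence. By (1) and (2), $y_*\to\bar y$ and $f_*\to f$ uniformly. By Lemma 2.2, the supports of $\mu_*$ eventually lie in any given neighbourhood of $\mathcal A$. We may assume that $\mu_*$ converges weakly-\* to a measure $\mu$. Passing to the limit in (5) shows that $\mu$ is a multiplier.

Fix an open set $D$ with $\mathcal A\subset D\Subset\Omega'$. Outside $D$, we eventually have $u_*=\Pi(f_*+q_*)$, and $q_*\to S\mu$ uniformly. So only $D$ has to be considered.

Put $H=\max\{a,(y_c-y_*)/\varepsilon\}$. We apply (4) with $r=\sqrt\varepsilon$ to the nonnegative function $b+1-(y_c-y_*)/\varepsilon$. Together with (7), this gives

$$|\nabla H|\le\frac C{\sqrt\varepsilon},\qquad\big|u_*-\max\{\Pi(f_*+q_*),H\}\big|\le\frac{\sigma_c}\varepsilon\tag{8}$$

in a fixed neighbourhood of $\bar D$.

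*Step 1: $\|e\|^2=o(\varepsilon)$.* Since $\bar u$ is continuous, (6) implies

$$\|e\|^2/\varepsilon\le\langle\mu,H-\bar u\rangle+o(1).$$

Fix $\theta>0$ and let $E=\{x\in\mathcal A:H(x)-\bar u(x)\ge2\theta\}$. By (8), we eventually have $e\ge\theta$ in $B_{c\theta\sqrt\varepsilon}(x)$ for every $x\in E$. Since $\|e\|^2\le C\varepsilon$ and $N=2$, at most $C\theta^{-4}$ of these balls are pairwise disjoint. Hence $E$ is covered by a bounded number of balls whose radii tend to zero.

Moreover, $H\le b+o(1)$, so that $E\subset\{\bar u<b\}$. The measure $\mu$ has no atoms in this set, because $\bar u=b$ near an atom. Therefore $\mu(E)\to0$, and $\limsup\|e\|^2/\varepsilon\le C\theta$. This proves the claim.

*Step 2: oscillation.* Fix a small $\theta>0$, and let $x\in D$ and $B=B_{c\theta\sqrt\varepsilon}(x)$. If $H(x)\ge b-3\theta$, then $b-4\theta-o(1)\le u_*\le b$ in $B$. Otherwise $H^\sigma\le b-\theta$ in $B$, and Lemma 2.2 gives $|\Delta q_*|\le C/\varepsilon$ there. By (4), the function $\min\{q_*,|b|+\|f_*\|_\infty\}$ then has Lipschitz constant $C/(\theta\sqrt\varepsilon)$ in the ball of half the radius. This truncation does not change $\Pi(f_*+q_*)$.

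In both cases, the essential oscillation of $e$ in $B_{c\theta^2\sqrt\varepsilon}(x)$ is at most $C\theta+o(1)$, uniformly in $x$. The mean of $|e|$ over this ball is at most $C\|e\|/(\theta^2\sqrt\varepsilon)$, which tends to zero by Step 1. Thus $\limsup\|e\|_\infty\le C\theta$. □

## 4. Error estimate for arbitrary active sets

In three dimensions, the relation $\|e\|^2=o(\varepsilon)$ does not control means over balls of radius $\sqrt\varepsilon$. We therefore localize the energy estimate.

**Assumption (B).** The control $\bar u$ is continuous, and $a<\bar u<b$ on $\mathcal A$.

Choose open sets $\mathcal A\subset D_0\Subset D\Subset\Omega'$ and $\beta>0$ such that $a+\beta\le\bar u\le b-\beta$ in $D$. Fix $r_0>0$ with

$$8r_0\le\min\{1,\operatorname{dist}(\mathcal A,\partial D_0),\operatorname{dist}(D_0,\partial D)\}.$$

Let $\omega$ be a concave modulus of continuity of $\bar u$ in $D$ with $\omega(r)\ge r$. In $D$ we have $\bar u=f+q$. Hence $\mu$ is unique, and $q$ has the modulus $C\omega$ there. Testing $-\Delta q=\mu$ with a cutoff function gives $\mu(B_r)\le Cr^{N-2}\omega(r)$ for all balls.

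Let $0<\ell\le\sqrt\varepsilon$, and let $\psi_\ell\ge0$ be a standard radial mollifier supported in $B_\ell$. We set

$$\tilde\mu=\mu*\psi_\ell,\qquad\tilde q=S\tilde\mu,\qquad\Theta=\tilde\mu+\ell^{-2}(q-\tilde q).$$

By the mean value property, $\tilde q=q*\psi_\ell$ in $D$. Also, $q-\tilde q$ is the convolution of $\mu$ with a nonnegative kernel of mass $C\ell^2$ supported in $B_\ell$. Consequently $\Theta$ vanishes at distance greater than $\ell$ from $\mathcal A$, and

$$0\le\Theta\le C\frac{\omega(\ell)}{\ell^2},\qquad\int_{B_r}\Theta\le Cr^{N-2}\omega(r)\quad(r\ge\ell).\tag{9}$$

For $N=3$, the Newtonian potential of $\Theta$ is bounded by $C$, since that of $\mu$ is bounded.

In what follows, $\gamma$ is a number such that

$$\delta+\varepsilon^2\frac{\omega(\ell)}{\ell^2}\le\gamma\le\varepsilon,\qquad w\le C\gamma\ \text{ on }\operatorname{supp}\tilde\mu.\tag{10}$$

Then $\varepsilon^2\le\gamma$, $\varepsilon^2\Theta\le C\gamma$ and $\varepsilon(q-\tilde q)\le C\gamma$.

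We introduce an auxiliary problem (Q). It is $(\mathrm P_\varepsilon^\sigma)$ with the control bounds imposed only in $\Omega\setminus D$ and the mixed constraint imposed only in $D_0$. *In Sections 4 and 5, the starred quantities and $e,z,H^\sigma$ refer to* (Q).

The map $u\mapsto(S+\varepsilon)u|_{D_0}$ takes $L^2(D_0)$ onto itself. By [17], there is a multiplier $0\le\mu_*\in L^2(D_0)$, which we extend by zero, such that with $q_*=S\mu_*$

$$\mu_*w_*=0,\qquad u_*=f_*+q_*+\varepsilon\mu_*\ \text{ in }D,\qquad u_*=\Pi(f_*+q_*)\ \text{ in }\Omega\setminus D.\tag{11}$$

It follows that $\varepsilon\mu_*=(H^\sigma-f_*-q_*)_+$ in $D_0$, so $\mu_*$ is bounded. Testing with $\hat u$ gives $\|\mu_*\|_{L^1}\le C$. Finally, we put

$$m=\mu_*-\tilde\mu,\qquad g=Sm=q_*-\tilde q .$$

Assumptions (A), (B) and (10) are in force in Lemmas 4.1, 4.2 and 4.4.

**Lemma 4.1.** *We have $\|e\|+\|g\|_{L^2(D)}+\varepsilon\|m\|+\|z\|_\infty+\|f_*-f\|_\infty\le C\sqrt\gamma$.*

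*Proof.* Let $k_0=\tilde q-q+\varepsilon\tilde\mu$. Then $|k_0|\le\varepsilon\Theta$, so $\|k_0\|^2\le C\gamma$. In $D$ we have $e=f_*-f+g+\varepsilon m+k_0$. Since $(g,m)\ge0$, (2) yields

$$\|g\|_{L^2(D)}+\varepsilon\|m\|\le C(\|e\|+\sqrt\gamma).$$

Outside $D$, the projection formulas give $e^2\le e(f_*-f+g)$. Hence

$$\|e\|^2\le C\gamma+C\sqrt\gamma\|e\|+(m,z+\varepsilon e).$$

We insert $z+\varepsilon e=w_*-w+y_c^\sigma-y_c-\varepsilon\bar u$. By (10) and (11),

$$(m,w_*-w+y_c^\sigma-y_c)\le(\tilde\mu,w)+C\sigma_c\le C\gamma .$$

Let $\chi\in C_c^\infty(D)$ be equal to one in $D_0$. Then

$$-\varepsilon(m,\bar u)=-\varepsilon(m,q-\tilde q)+\varepsilon\big(g,\Delta(\chi(f+\tilde q))\big)\le C\gamma+C\sqrt\gamma\,\|g\|_{L^2(D)}.$$

Altogether $\|e\|^2\le C\gamma+C\sqrt\gamma\|e\|$, and the assertion follows. □

Since $w\ge c$ on $K\setminus D_0$, we can draw the following conclusion: *if $\|e\|_\infty\le\beta$, then $u_*$ is feasible for $(\mathrm P_\varepsilon^\sigma)$ and hence equals $\bar u_\varepsilon^\sigma$.*

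Next, we define the corrected state error

$$\zeta=z-\varepsilon g+\varepsilon(f+\tilde q)-C_0\gamma .$$

Let $\eta=C_0\gamma+\varepsilon(f_*-f)+\varepsilon^2\tilde\mu+y_c-y_c^\sigma$ and $k=f_*-f-\varepsilon\Delta f+\tilde q-q+2\varepsilon\tilde\mu$. For a suitable constant $C_0$, relation (11) gives in $D$

$$w_*=w+\zeta+2\varepsilon g+\varepsilon^2m+\eta,\qquad0\le\eta\le C\gamma,\tag{12}$$

$$-\Delta\zeta=g+k,\qquad|k|\le C\sqrt\gamma+2\varepsilon\Theta,\qquad k^2\le C\gamma(1+\Theta).\tag{13}$$

Let $D_1$ be the $6r_0$-neighbourhood of $D_0$. Interior regularity and Lemma 4.1 yield

$$\|\zeta\|_{H^2(D_1)}+\|\zeta\|_{L^\infty(D_1)}\le C\sqrt\gamma.\tag{14}$$

**Lemma 4.2.** *Let $0\le\rho\in H^2(D)$ be Lipschitz with compact support, and let $\zeta_0\in\mathbb R$. Then*

$$\begin{aligned}&\int\Delta\zeta\,\Delta\big(\rho(\zeta-\zeta_0)\big)+\int\rho\,(\varepsilon^2m^2+\tilde\mu w_*)\\&\qquad\le C\gamma\int\rho\tilde\mu+\int(\varepsilon g^2+\zeta_0g)\Delta\rho-\int k\,\Delta\big(\rho(\zeta-\zeta_0)\big).\end{aligned}\tag{15}$$

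*Proof.* From (10)–(12) we obtain the pointwise inequality

$$m(\zeta+2\varepsilon g+\varepsilon^2m)+\tilde\mu w_*=-m(w+\eta)\le C\gamma\tilde\mu .$$

We multiply by $\rho$ and integrate. It remains to use $m=-\Delta g$ and (13) in the form

$$\int\rho m\zeta=\int(\Delta\zeta+k)\Delta\big(\rho(\zeta-\zeta_0)\big)-\zeta_0\int g\Delta\rho,$$

together with $2\int\rho mg=2\int\rho|\nabla g|^2-\int g^2\Delta\rho$. □

The next lemma uses the identity of [11] with a weight suited to (15).

**Lemma 4.3.** *Let $Z\in H^2(\mathbb R^3)$ have compact support and $Z(0)=0$. Let $r=|x|$, $R>0$, $\rho=(r+R)^{-1}$ and $I=\int\Delta Z\,\Delta(\rho Z)$. Then $I\ge0$, and there is a decomposition $\Delta(\rho Z)=F_1+F_2$ such that, with an absolute constant,*

$$\int\frac R{(r+R)^2}|\Delta Z|^2+\int rF_1^2\le CI,\qquad|F_2|\le C\sqrt I\;r^{-2}\Big(1+\frac rR\Big)^{1/4}.$$

*Proof.* By density, we may assume $Z\in C_c^\infty(\mathbb R^3\setminus\{0\})$. Let $t=\log(r/R)$ and $\phi=r/(r+R)$, so that $\phi'=\phi(1-\phi)$. We expand $Z/r$ in orthonormal spherical harmonics, with coefficients $v(t)$ and eigenvalues $\Lambda\in\{0,2,6,\dots\}$. The coefficients of $r\Delta Z$ and $r^2\Delta(\rho Z)$ are

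$$v''+3v'+(2-\Lambda)v\qquad\text{and}\qquad(\phi v)''+(\phi v)'-\Lambda\phi v.\tag{16}$$

Integration by parts gives

$$\begin{aligned}I&=\sum\int\phi v\,\big(v''''+2v'''-(1+2\Lambda)v''-(2+2\Lambda)v'+\Lambda(\Lambda-2)v\big)\,dt\\&=\sum\int\Big(\phi v''^2+\big[(1+2\Lambda)\phi+(1+4\phi)\phi'\big]v'^2+\big[\Lambda(\Lambda-2)\phi+2\Lambda\phi\phi'+12\phi\phi'^2\big]v^2\Big)dt .\end{aligned}$$

Here we used $3\phi'-2\phi''=(1+4\phi)\phi'$, $\phi'-\phi''=2\phi\phi'$ and $\phi''''-2\phi'''-\phi''+2\phi'=24\phi\phi'^2$.

All terms are nonnegative, and the part $|t|\le1$ gives $\sum v(0)^2\le CI$. We have $\frac14e^{-|t|}\le\phi'\le\min\{e^{-|t|},\phi\}$. Hardy's inequality

$$\int e^{-|t|}(v-v(0))^2\le4\int e^{-|t|}v'^2$$

therefore shows $\sum\int\phi'v^2\le CI$. Moreover, $\sum_{\Lambda\ge6}\int\phi\Lambda^2v^2\le CI$.

Let $r^2F_2$ consist of the three terms $-\Lambda\phi v$ in (16) with $\Lambda=2$. Since $R(r+R)^{-2}=\phi'/r$, both integral estimates now follow from (16). Finally, the Cauchy–Schwarz inequality gives $|v(t)-v(0)|^2\le I\,|\int_0^t\phi^{-1}|$. Hence $\phi^2v^2\le C(1+t_+)I$, which bounds $F_2$. □

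**Lemma 4.4.** *For $x\in\bar D_0$ and $\sqrt\varepsilon\le r<r_0/4$ we have*

$$\big[\,|g|+\varepsilon|m|\,\big]_{x,r}\le\frac{C\sqrt\gamma}r.$$

*Proof.* For $N=2$, this follows from Lemma 4.1. Let $N=3$.

*Step 1.* Let $\operatorname{dist}(x_1,D_0)\le r_0$ and $\sqrt\varepsilon\le R\le3r_0$. We claim that

$$\int_{B_R(x_1)}(g^2+\varepsilon^2m^2)\le CR\Big(\gamma+\frac{\zeta(x_1)^2}{R^2}\Big).\tag{17}$$

Take $x_1$ as the origin and put $B=B_{3r_0}$. Let $\chi\in C_c^\infty(B_{4r_0})$ be equal to one in $B$. Set $\zeta_0=\zeta(0)$ and $Z=\chi(\zeta-\zeta_0)$, and let $\rho$ and $I$ be as in Lemma 4.3.

We apply (15) with the weight $\chi^2\rho$. By (14) and Lemma 4.1, the contributions from outside $B$ to $I$, to the first integral in (15) and to its right-hand side are $O(\gamma)$. Since $\Delta\rho=-2R|x|^{-1}(|x|+R)^{-3}\le0$ and $\int\rho\tilde\mu\le C$, we find

$$I+\int_B\rho\,\varepsilon^2m^2\le C\gamma+|\zeta_0|\int_B|g\Delta\rho|+\int_B|k\,\Delta(\rho Z)|.$$

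By (13) and Lemma 4.3,

$$\int_B\frac{R\,g^2}{(|x|+R)^2}\le CI+C\int_B\frac{k^2}{|x|}\le C(I+\gamma).$$

The Cauchy–Schwarz inequality then gives $\int_B|g\Delta\rho|\le C\sqrt{I+\gamma}/R$.

In the term containing $k$, we use $|k|\le C\sqrt\gamma+2\varepsilon\Theta$. The norms of $\rho$ in $L^2(B)$, of $\nabla\rho$ in $L^{6/5}(B)$ and of $\Delta\rho$ in $L^1(B)$ are bounded independently of $R$. Hence $\|\Delta(\rho Z)\|_{L^1(B)}\le C\|Z\|_{H^2}\le C\sqrt\gamma$. Next, $\int\varepsilon^2\Theta^2/|x|\le C\gamma$, so that $\int\varepsilon\Theta|F_1|\le C\sqrt{\gamma I}$.

For $F_2$ we use dyadic shells. If $2^j\ell\le1$, concavity gives $\omega(2^j\ell)\le C\omega(2^j\ell)^{1/2}\le C2^{j/2}\omega(\ell)^{1/2}$. By (9) and $R\ge\ell$,

$$\int_B\varepsilon\Theta|F_2|\le C\varepsilon\sqrt I\sum_{j\ge0,\ 2^j\ell\le1}2^{j/4}\frac{\omega(2^j\ell)}{2^j\ell}\le C\sqrt I\,\frac{\varepsilon\,\omega(\ell)^{1/2}}\ell\le C\sqrt{\gamma I}.$$

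Young's inequality now yields $I+\int_B\rho\,\varepsilon^2m^2\le C(\gamma+\zeta_0^2/R^2)$, and (17) follows.

*Step 2.* Consider the continuous function $\xi=\zeta+2\varepsilon g$. By (10)–(12), we have $\xi\le0$ a.e. where $m>0$, and $\xi\ge-C_1\gamma$ a.e. where $m<0$. Let

$$\Sigma=\{x\in D:-C_1\gamma\le\xi(x)\le0\}.$$

Then $m$ does not change sign in any ball in $D\setminus\Sigma$.

Let $x_1\in\Sigma$ be a point as in Step 1. Then $|\zeta(x_1)|\le C_1\gamma+2\varepsilon|g(x_1)|$. The interior estimate for $-\Delta g=m$ and (17) with $R=L\sqrt\varepsilon$, $L\ge1$, give

$$g(x_1)^2\le C\,[g^2+\varepsilon^2m^2]_{x_1,\sqrt\varepsilon}\le CL\frac\gamma\varepsilon+\frac CL\,g(x_1)^2 .$$

We fix $L$ large and absorb the last term. This gives $\zeta(x_1)^2\le C\varepsilon\gamma$. Thus, for $x_1\in\Sigma$, the right-hand side of (17) is at most $C\gamma R$.

*Step 3.* Let $x\in\bar D_0$ and $R=\min\{r_0,\operatorname{dist}(x,\Sigma)\}$. If $R\le4r$, then $B_r(x)\subset B_{5r}(x_1)$ for a nearest point $x_1\in\Sigma$, and Step 2 proves the assertion.

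Let $R>4r$. Then $[|g|]_{x,R}\le C\sqrt\gamma/R$, by Step 2 if $R<r_0$ and by Lemma 4.1 otherwise. Since $m$ has one sign in $B_R(x)$, testing with a cutoff function gives $\int_{B_{R/2}(x)}|m|\le C\sqrt\gamma$. In particular, $[\varepsilon|m|]_{x,r}\le C\sqrt\gamma/r$.

The Newtonian potential $g_1$ of $m1_{B_{R/2}(x)}$ satisfies $[|g_1|]_{x,t}\le C\sqrt\gamma/t$ for all $t>0$. The function $g-g_1$ is harmonic in $B_{R/2}(x)$, and hence bounded by $C\sqrt\gamma/R$ in $B_{R/4}(x)$. This completes the proof. □

We can now prove the first error estimate.

**Theorem 4.5.** *Let $N\in\{2,3\}$, and let* (A) *and* (B) *hold. Let $\omega$, with $\omega(r)\ge r$, be a concave modulus of continuity of $\bar u$ near $\mathcal A$. Then*

$$\|\bar u_\varepsilon^\sigma-\bar u\|_\infty\le C\Big(\omega(\sqrt\varepsilon)^{1/2}+\frac\delta\varepsilon\Big)^{\frac1{N+2}}.$$

*Proof.* By (4), $w\le C\operatorname{dist}(\cdot,\mathcal A)^2$. We choose

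$$\ell^2=\varepsilon\,\omega(\sqrt\varepsilon)^{1/2},\qquad\gamma=\delta+\ell^2,\qquad\kappa=\sqrt{\gamma/\varepsilon}.$$

We may assume that $\kappa$ is small, since the error never exceeds $b-a$. Then (10) holds.

The number $X=\|g\|_\infty+\varepsilon\|\mu_*\|_\infty$ is finite, and $\|e\|_\infty\le X+C\kappa$ by (11). Put $\Psi=(y_c-y_*)/\varepsilon-f-q_*$. This function is negative in $D\setminus D_0$. Hence, in $D$,

$$|\Psi_+-\varepsilon\mu_*|\le C\kappa,\qquad|\Delta g|+|\Delta\Psi|\le C(1+X)/\varepsilon .$$

Let $x\in\bar D_0$. Lemma 4.4 gives $[|g|+\Psi_+]_{x,\sqrt\varepsilon}\le C\kappa$. Applying (3) with the radius $\theta\sqrt\varepsilon$, $\theta\le1$, we obtain

$$|g(x)|+\Psi_+(x)\le C\kappa\theta^{-N}+C\theta^2(1+X).$$

Outside $\bar D_0$, the function $g$ is harmonic, and it vanishes on $\partial\Omega$. Therefore $X$ obeys the same bound. With $\theta^{N+2}=\kappa$, we conclude $\|e\|_\infty\le C\kappa^{2/(N+2)}$. For small $\kappa$ this is at most $\beta$, so $u_*=\bar u_\varepsilon^\sigma$. □

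**Remark 4.6.** Continuity of $\bar u$ is necessary for uniform convergence. Indeed, for exact data the right-hand side of (7) is continuous. Near a point with $H^\sigma<b$, the multiplier is bounded. At a point with $H^\sigma=b$, the control is enclosed between $H^\sigma$ and $b$.

## 5. Error estimate for regular active sets

Let $d(x)=\operatorname{dist}(x,\mathcal A)$.

**Assumption (C).** The free boundary $\Gamma=\partial\mathcal A$ is a compact $C^1$ hypersurface without boundary, and $\bar u$ is Lipschitz near $\mathcal A$. The multiplier has the form $\mu=\mu_0\,dx+\mu_1\,dS_\Gamma$ with $\mu_0$ bounded and $\mu_1\ge c$. Moreover, $c\,d^3\le w\le C\,d^3$ on $K$.

This is the nondegenerate smooth situation. Suppose that (B) holds, that the data are smooth, and that $\mathcal A$ is the closure of a smooth open set. Just outside $\mathcal A$, we have $\nu\Delta^2\bar y+\bar y=y_d$, and $w=|\nabla w|=0$ on $\Gamma$. So $w$ is smooth up to $\Gamma$. Continuity of $\bar u$ gives $\Delta w=0$ on $\Gamma$, and then $\mu_1=\partial_n^3w$. In this case, (C) only asks that the jump of the normal derivative of $\bar u$ vanish nowhere.

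We use Section 4 with

$$\omega(r)=Cr,\qquad\ell=\sqrt\varepsilon,\qquad\gamma=\delta+C\varepsilon^{3/2},\qquad s:=\gamma^{1/3}\ge\sqrt\varepsilon,$$

and we suppose $\gamma\le\varepsilon$. Then (10) holds. By (9) and (13),

$$\int_{B_r(x)}(\gamma\tilde\mu+k^2)\le C\gamma r^{N-1}\qquad(x\in D_0,\ \sqrt\varepsilon\le r\le r_0).\tag{18}$$

At scales above $s$, the function $\zeta$ will behave like a plate clamped along $\Gamma$. We first treat this limit situation.

**Lemma 5.1.** *Let $N\in\{2,3\}$. There are absolute constants $\alpha,C>0$ with the following property. Let $Z\in H^2(B_{1/2})$ satisfy $Z=\partial_NZ=0$ on $\{x_N=0\}$, and let $\int\Delta Z\,\Delta(\rho Z)\le0$ for all $0\le\rho\in C_c^\infty(B_{1/2})$. Then, with $r=|x|$,*

$$\int_{B_{1/4}}r^{1-N-\alpha}\big(|D^2Z|^2+r^{-2}|\nabla Z|^2+r^{-4}Z^2\big)\le C\|Z\|^2_{H^2(B_{1/2})}.$$

*Proof.* Let $\Lambda$ be the negative Laplace–Beltrami operator of the unit sphere, and let $T=\Lambda+N(N-4)/4$. In this proof, unlabelled norms and inner products are taken on the sphere. If $v$ vanishes near the equator, then

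$$(\Lambda v,v)\ge(N-1)\|v\|^2,\qquad\|\Lambda v\|^2\ge2N(\Lambda v,v).\tag{19}$$

The first constant is the lowest Dirichlet eigenvalue of a hemisphere. For the second inequality, restrict $v$ to either hemisphere and extend it by $v(-x)=v(x)$. The extension contains only harmonics of even degree, whose eigenvalues are zero or at least $2N$.

Let $V\in C_c^\infty(\mathbb R^N\setminus\{x_N=0\})$, and let $\rho>0$ be smooth and radial. Put $t=\log r$, $\kappa=-\frac12\partial_t\log\rho$ and $V=r^{(4-N)/2}\rho^{-1/2}v$. Then

$$\int\Delta V\Delta(\rho V)=\int\Big(\big[(\partial_t+\kappa)^4-(2T+4)(\partial_t+\kappa)^2+T^2\big]v,\,v\Big)dt .$$

Up to terms containing $\kappa'$, $\kappa''$ or $\kappa'''$, this equals

$$\int\Big(\|v''\|^2+\big((2T+4-6\kappa^2)v',v'\big)+\|(T-\kappa^2)v\|^2-4\kappa^2\|v\|^2\Big)dt .$$

Let $0\le\kappa\le(N-1)/2$. By (19), the second term is at least $\frac14(\Lambda v',v')$. With $\kappa_1=\kappa^2+N(4-N)/4$, the last two terms equal

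$$\|\Lambda v\|^2-2\kappa_1(\Lambda v,v)+(\kappa_1^2-4\kappa^2)\|v\|^2 .$$

For $N=2$ we have $\kappa_1\le\frac54$ and $\kappa_1^2-4\kappa^2\ge0$. For $N=3$ we have $\kappa_1\le\frac74$ and $\kappa_1^2-4\kappa^2\ge-1$. In both cases, (19) bounds this expression below by $\frac13\|\Lambda v\|^2$.

Thus the form controls the $H^2$-norm of $v$ on the cylinder. This remains true for $0\le\kappa\le(N-1+\alpha)/2$ with a small $\alpha>0$. The omitted terms can be absorbed if the three derivatives of $\kappa$ are uniformly small. For such weights,

$$\int\Delta V\Delta(\rho V)\ge c\int\rho\,\big(|D^2V|^2+r^{-2}|\nabla V|^2+r^{-4}V^2\big).$$

Let $t_1<\log\frac14$. We take $\rho=r^{1-N-\alpha}$ for $t\ge t_1$, and let $\kappa$ pass slowly to zero on a long interval to the left of $t_1$. Then $\rho$ is constant near the origin. Let $\chi\in C_c^\infty(B_{1/2})$ be equal to one in $B_{1/4}$. By density, the last inequality holds for $V=\chi Z$. Its left-hand side differs from $\int\Delta Z\,\Delta(\chi^2\rho Z)\le0$ by at most $C\|Z\|^2_{H^2(B_{1/2})}$. Now let $t_1\to-\infty$. □

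**Lemma 5.2.** *Let* (A)–(C) *hold and $\gamma\le\varepsilon$. For $x\in\Gamma$ and $s\le r\le r_0$,*

$$\Phi(x,r):=r^{1-N}\int_{B_r(x)}(r^{-4}\zeta^2+g^2)\le C\gamma .$$

*Proof.* We will find $\theta\in(0,\frac18)$ and $\vartheta\in(0,r_0)$ such that

$$r\le\vartheta\quad\text{and}\quad\gamma/\vartheta\le\Phi(x,r)\le\vartheta r^3\qquad\Longrightarrow\qquad\Phi(x,\theta r)\le\Phi(x,r).\tag{20}$$

This implies the lemma. Indeed, $\Phi(x,r)\le C\gamma$ for $\vartheta\le r\le r_0$, by (14) and Lemma 4.1. We also always have $\Phi(x,tr)\le t^{-N-3}\Phi(x,r)$ for $t\le1$. Put $C_*=\max\{C,\theta^{-N-3}/\vartheta\}$. Then the bound $\Phi\le C_*\gamma$ passes from $r$ to $\theta r$ as long as $C_*\gamma\le\vartheta r^3$. This reaches a fixed multiple of $s$, and the remaining radii cost only a constant factor.

Suppose that, for a given $\theta$, (20) fails for every $\vartheta$. Then there is a sequence of parameters, perturbations, points and radii with $\Phi(x,\theta r)>\Phi(x,r)$ and

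$$r\to0,\qquad\gamma/\Phi(x,r)\to0,\qquad p^2:=\Phi(x,r)/r^3\to0 .$$

We choose coordinates in which $x=0$ and the $N$-th unit vector $n$ is normal to $\Gamma$ at $x$. On $B_1$ we define

$$(Z,W,W_*)=\frac{(\zeta,w,w_*)(r\,\cdot)}{pr^3},\qquad(G,F)=\frac{(g,k)(r\,\cdot)}{pr},$$

$$M=\frac rp\,m(r\,\cdot),\qquad\hat\mu=r\tilde\mu(r\,\cdot),\qquad\hat\varepsilon=\frac\varepsilon{r^2}.$$

Then $\int_{B_1}(Z^2+G^2)=1$ and $-\Delta Z=G+F$. We have $\hat\varepsilon^{3/2}\le\gamma/r^3=o(p^2)$, and $F\to0$ in $L^2(B_1)$ by (18). Along a subsequence, $Z$ converges to some $Z_\infty$, weakly in $H^2_{\rm loc}(B_1)$ and strongly in $H^1_{\rm loc}(B_1)$. The norm of $Z_\infty$ in $H^2(B_{1/2})$ is bounded by an absolute constant.

For fixed $0\le\rho\in C_c^\infty(B_1)$, inequality (15) with $\zeta_0=0$ becomes

$$\int\Delta Z\,\Delta(\rho Z)+\int\rho\,\Big(\hat\varepsilon^2M^2+\frac{\hat\mu W_*}p\Big)\le o(1).\tag{21}$$

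By weak lower semicontinuity, $\int\Delta Z_\infty\Delta(\rho Z_\infty)\le0$.

We next show that $Z_\infty$ is clamped on $\{x_N=0\}$. By (12),

$$W_*=W+Z+E+O(p),\qquad E=2\hat\varepsilon G+\hat\varepsilon^2M .$$

From (21) we get $\|E\|_{L^2(B_{7/8})}\le C\hat\varepsilon$ and $\int_{B_{7/8}}\hat\mu W_*\le Cp$.

Let a tilde denote convolution with $\psi_{\sqrt{\hat\varepsilon}}$. Put $L=p^{2/3}\ge\sqrt{\hat\varepsilon}$ and $\hat\Gamma=r^{-1}\Gamma\cap B_{3/4}$. This surface is a graph that tends to the hyperplane in $C^1$. Since $\mu_1\ge c$, we have $\int_{\hat\Gamma}\tilde W_*\le Cp$. Within distance $L$ of $\hat\Gamma$, we have $0\le\tilde W\le CL^3/p=Cp$. For $|t|\le L$, the Cauchy–Schwarz inequality gives

$$\int_{\hat\Gamma}|\tilde E(\cdot+tn)|\le C\hat\varepsilon^{-1/4}\|E\|_{L^2(B_{7/8})}\le Cp .$$

Since $W_*\ge0$, these estimates imply

$$\int_{\hat\Gamma}|\tilde Z|\le Cp,\qquad\int_{\hat\Gamma}\big(\tilde Z(\cdot\pm Ln)\big)_-\le Cp .$$

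By the $H^2$ bound, the Taylor remainder $\tilde Z(\cdot\pm Ln)-\tilde Z\mp L\partial_N\tilde Z$ has norm at most $CL^{3/2}=Cp$ in $L^1(\hat\Gamma)$. Using both signs, we obtain $\int_{\hat\Gamma}|\partial_N\tilde Z|\le Cp/L\to0$. As $\tilde Z$ also converges weakly to $Z_\infty$ in $H^2_{\rm loc}$, the traces of $Z_\infty$ and $\partial_NZ_\infty$ vanish on $\{x_N=0\}\cap B_{1/2}$.

Thus Lemma 5.1 applies to $Z_\infty$. In (21), take a standard cutoff function supported in $B_{2\theta}$ and equal to one in $B_\theta$. This gives

$$\limsup\int_{B_\theta}G^2\le-\int\Delta Z_\infty\,(2\nabla\rho\cdot\nabla Z_\infty+Z_\infty\Delta\rho)\le C\theta^{N-1+\alpha}.$$

The limit of $\theta^{-4}\int_{B_\theta}Z^2$ obeys the same bound. Hence $\limsup\Phi(x,\theta r)/\Phi(x,r)\le C\theta^\alpha$ with an absolute constant. For small $\theta$, this is a contradiction. □

The following theorem gives the sharp rate.

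**Theorem 5.3.** *Let $N\in\{2,3\}$, and let* (A), (B) *and* (C) *hold. Then*

$$\|\bar u_\varepsilon^\sigma-\bar u\|_\infty\le C\Big(\sqrt\varepsilon+\frac{\sigma_c+\sigma_d^2}\varepsilon\Big).$$

*Proof.* We may assume that $\gamma/\varepsilon$ is small. Note that $\varepsilon s\le\gamma$.

*Step 1: $g\ge-Cs$.* The function $g$ is superharmonic outside $\operatorname{supp}\tilde\mu$ and vanishes on $\partial\Omega$. So it suffices to consider $x\in\operatorname{supp}\tilde\mu$. Since $q_*$ is superharmonic,

$$g(x)\ge[g]_{x,r}+\big([\tilde q]_{x,r}-\tilde q(x)\big).$$

Let $t=\operatorname{dist}(x,\Gamma)$. If $t\le4s$, take $r=s$. Then Lemma 5.2 gives $[|g|]_{x,r}\le C\sqrt{\gamma/s}=Cs$. The second term is $O(s)$ because $\tilde q$ is Lipschitz.

If $t>4s$, take $r=\min\{t/2,\sqrt s\}$. Then $\tilde\mu\le C$ in $B_r(x)$, so the second term is $O(s)$ by (3). For $r=t/2$, Lemma 5.2 gives $[|g|]_{x,r}\le C\sqrt{\gamma/t}\le Cs$. For $r=\sqrt s$, Lemma 4.4 gives $[|g|]_{x,r}\le Cs$.

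*Step 2: $d\le Cs$ a.e. where $\mu_*>0$.* At such a point $x$ we have $w_*=0$. By (12) and Step 1,

$$c\,d^3\le w(x)\le|\zeta(x)|+C\gamma .$$

In particular, $d=d(x)$ is small by (14). If $d\ge s$, the interior estimate for (13), Lemma 5.2 and (18) yield

$$\zeta(x)^2\le C\,[\zeta^2+d^4(g+k)^2]_{x,d}\le C\gamma d^3.$$

Hence $d^3\le C\gamma$.

*Step 3: the upper bound.* The function $Y=z+\varepsilon(f+\tilde q)$ satisfies

$$Y-\varepsilon\Delta Y=w_*-w+O(\gamma)\ge-w-C\gamma\quad\text{in }D_0 .$$

Let $d(x_0)\le Cs$ and $r=|x-x_0|$. Then $w\le C(\gamma+r^3)$ in $B_{r_0}(x_0)\subset D_0$. For a large constant $C_2$, the function $V=C_2\gamma+r^3$ satisfies

$$V-\varepsilon\Delta V=C_2\gamma+r^3-3(N+1)\varepsilon r\ge\tfrac12(\gamma+r^3).$$

On $\partial B_{r_0}(x_0)$ we have $|Y|\le C\sqrt\gamma\le V$. The maximum principle gives $Y\ge-CV$, so $Y(x_0)\ge-C\gamma$.

Where $\mu_*>0$, relation (12) reads $0=w+Y+\varepsilon(g+\varepsilon\mu_*)+O(\gamma)$. By Step 2, it follows that

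$$g+\varepsilon\mu_*\le C_3\gamma/\varepsilon\quad\text{a.e. in }\{\mu_*>0\}.$$

Thus $g$ is subharmonic in the open set $\{g>C_3\gamma/\varepsilon\}$, which must therefore be empty. Together with Step 1, we obtain $|g|+\varepsilon\mu_*\le C\gamma/\varepsilon$ in $\Omega$.

Finally, $\|f_*-f\|_\infty+\|q-\tilde q\|_\infty\le Cs$. Hence (11) gives $\|e\|_\infty\le C\gamma/\varepsilon\le\beta$, and $u_*=\bar u_\varepsilon^\sigma$. □

## 6. Lower bounds

Let $\bar u_\varepsilon$ be the regularized control for exact data. The worst case error caused by noise in the state bound is

$$\operatorname{Err}(\varepsilon,\sigma_c)=\sup\big\{\|\bar u_\varepsilon^\sigma-\bar u\|_\infty:\ \|y_c^\sigma-y_c\|_{L^\infty(\Omega')}\le\sigma_c,\ y_d^\sigma=y_d\big\}.$$

We call the state constraint *effective* if its removal changes the solution of (P).

**Theorem 6.1.** *Let* (A) *hold and let the state constraint be effective. Suppose that $\bar u$ is continuous and $\bar u<b$ on $\mathcal A$. Then*

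$$\operatorname{Err}(\varepsilon,\sigma_c)\ge c\min\{1,\sigma_c/\varepsilon\}.$$

*Proof.* Put $w_\varepsilon=(S+\varepsilon)\bar u_\varepsilon-y_c$. Its essential infimum over $\Omega'$ is zero. Otherwise $\lambda=0$ in (5), and $\bar u_\varepsilon$ would solve the problem without state constraint, which contradicts (1) for small $\varepsilon$.

Choose sets $E_j\subset\Omega'\cap\{w_\varepsilon\le1/j\}$ with $0<|E_j|\to0$. For small $\varepsilon$ and large $j$, they lie in a fixed neighbourhood of $\mathcal A$ in which $\bar u\le b-2\beta$, with some $\beta>0$. We may assume $\|\bar u_\varepsilon-\bar u\|_\infty\le\beta$, since otherwise there is nothing to prove.

Let $t=\min\{\beta,\sigma_c/\varepsilon\}$, and let $u_j$ be the regularized control for the bound $y_c+\varepsilon t1_{E_j}$. The control $\bar u_\varepsilon+t1_{E_j}$ is feasible for this bound, while $u_j$ is feasible for the bound $y_c$. By strong convexity, $u_j\to\bar u_\varepsilon$ in $L^2(\Omega)$. Hence the states converge uniformly. On $E_j$, the constraint gives

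$$\varepsilon(u_j-\bar u_\varepsilon)\ge\varepsilon t-w_\varepsilon+S(\bar u_\varepsilon-u_j)=\varepsilon t+o(1).$$

Therefore $2\operatorname{Err}(\varepsilon,\sigma_c)\ge t$. □

**Theorem 6.2.** *Let* (A), (B) *and* (C) *hold. Then $\|\bar u_\varepsilon-\bar u\|_\infty\ge c\sqrt\varepsilon$.*

*Proof.* We use the notation of Section 5 with $\delta=0$, so that $u_*=\bar u_\varepsilon$. Suppose that $\|e\|_\infty\le c_0\sqrt\varepsilon$. By Lemma 4.1, the function $E=e-(f_*-f)$ satisfies $|E|\le2c_0\sqrt\varepsilon$ for small $\varepsilon$. In $D$ we have $\varepsilon\mu_*=q-q_*+E$. Hence

$$V:=q-q_*+2c_0\sqrt\varepsilon\ge0,\qquad V-\varepsilon\Delta V\ge\varepsilon\mu .$$

Let $x_0\in\Gamma$ and $B=B_{\sqrt\varepsilon}(x_0)$. The Green function of $1-\varepsilon\Delta$ in $B_{2\sqrt\varepsilon}(x_0)$ is at least $c\varepsilon^{-N/2}$ on $B\times B$. Also, $\mu(B)\ge c\varepsilon^{(N-1)/2}$. Thus $V\ge c_1\sqrt\varepsilon$ in $B$, with $c_1$ independent of $c_0$.

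If $4c_0<c_1$, then $\mu_*>0$ in $B$, and so $w+z+\varepsilon\bar u+\varepsilon e=0$ there. Applying the Laplacian, we find

$$\varepsilon\mu=\Delta(w+\varepsilon e)-e+\varepsilon\Delta f\quad\text{in }B.$$

We test this equation with a cutoff function for $B_{\theta\sqrt\varepsilon}(x_0)$, $\theta\le1$, and use $w\le Cd^3$. The result is $c\theta\le C(\theta^3+c_0+\sqrt\varepsilon)$. This is impossible if first $\theta$, then $c_0$ and then $\varepsilon$ are small. □

Under (B) and (C), the unique multiplier is nonzero, so the state constraint is effective. Combining the upper and lower bounds, we arrive at the following result.

**Corollary 6.3.** (i) *Let the assumptions of Theorem* 6.1 *hold, and let* (B) *hold if $N=3$. As $\varepsilon,\sigma_c\to0$, we have $\operatorname{Err}(\varepsilon,\sigma_c)\to0$ if and only if $\sigma_c/\varepsilon\to0$.*

(ii) *Under* (A), (B) *and* (C),

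$$c\min\Big\{1,\sqrt\varepsilon+\frac{\sigma_c}\varepsilon\Big\}\le\operatorname{Err}(\varepsilon,\sigma_c)\le C\min\Big\{1,\sqrt\varepsilon+\frac{\sigma_c}\varepsilon\Big\}.$$

*The best order is $\sigma_c^{1/3}$, and it is attained precisely when $\varepsilon$ is of order $\sigma_c^{2/3}$.*

**Example 6.4.** We show that the exponent $\frac15$ in Theorem 4.5 is sharp for $N=3$, and that the convergence statement fails for $N\ge4$. Let $N\ge3$ and

$$\Omega=B_1,\quad\Omega'=B_{1/2},\quad\nu=b=-a=1,\quad y_d=0,\quad y_c=y_c^\sigma=-|x|^2 .$$

Then $\bar u=0$ and $\mathcal A=\{0\}$. Assumptions (A) and (B) hold, with $\omega(r)=r$. We take the constant function $y_d^\sigma=-t$ with $t=\varepsilon^{5/8}$, so that $\delta/\varepsilon=|\Omega|\varepsilon^{1/4}\to0$. All data are bounded, so (5) and Lemma 2.2 hold in every dimension.

Suppose that $X:=\|\bar u_\varepsilon^\sigma\|_\infty<1$. In the notation of Section 2, Lemma 2.2 gives

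$$u_*=-tS1-Sy_*+(S+\varepsilon)\mu_*,\qquad0\le\varepsilon\mu_*\le C(X+t).$$

The function $V=y_*+|x|^2$ is radial by uniqueness. It satisfies $\Delta V\ge N$ and $V(0)\ge-\varepsilon X$, so $V\ge-\varepsilon X+|x|^2/2$. Where $\mu_*>0$, we have $V\le\varepsilon X$. Hence $\mu_*$ vanishes outside $B_R$, where $R=2\sqrt{\varepsilon X}$.

Next, $y_*+S^2y_*=-tS^21+S(S+\varepsilon)\mu_*$. The operator $S^2$ has norm at most $\frac1{36}$ in $L^\infty(\Omega)$, and $S^21$ attains its maximum at the origin. Since $y_*(0)\ge-\varepsilon$, it follows that

$$t\le C\varepsilon+C\|S(S+\varepsilon)\mu_*\|_\infty .$$

We have $\|S1_{B_R}\|_\infty\le CR^2$. Moreover, $\|S^21_{B_R}\|_\infty$ is at most $CR^3$ for $N=3$, and at most $CR^4|\log R|$ for $N\ge4$.

For $N=3$, we obtain $t\le C\varepsilon+C(X+t)\sqrt\varepsilon X^{3/2}$. Thus $X\ge c\varepsilon^{1/20}$, which is the order of the bound in Theorem 4.5. For $N\ge4$, we obtain $t\le C\varepsilon|\log\varepsilon|$, which is false for small $\varepsilon$. So in these dimensions $\|\bar u_\varepsilon^\sigma-\bar u\|_\infty=1$.

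## 7. Discretization

Because the perturbations in our theorems may be rough, a discretization error can be treated as additional noise. Let $S_h$ be a self-adjoint operator of finite rank in $L^2(\Omega)$, with range in $C(\bar\Omega)$, such that

$$\|(S-S_h)v\|_\infty\le\sigma_h\|v\|_\infty .$$

For instance, linear finite elements on quasi-uniform meshes of a rectangle give $\sigma_h=Ch^2|\log h|^2$, by Schatz [14] and $W^{2,p}$-regularity. Let $(y_h,u_h)$ solve $(\mathrm P_\varepsilon^\sigma)$ with $S_h$ in place of $S$. This is the variational discretization studied in [9].

**Theorem 7.1.** *Let $N=2$ and let* (A) *hold. Suppose that $-\Delta y_c<b$ on $\mathcal A$, that $\|y_d^\sigma\|_\infty\le C$, and that $\sigma_h$ is small. Then Theorems* 3.2, 4.5 *and* 5.3 *hold for $u_h$, under their respective assumptions, with $\delta$ replaced by*

$$\delta_h=\delta+\sigma_h|\log\varepsilon|.$$

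*Proof.* We may assume that $\delta_h/\varepsilon$ is small. The proof of Lemma 2.1 applies with additional errors of size $C\sigma_h$. It gives a multiplier $\lambda$ of bounded norm and $\|u_h-\bar u\|^2\le C\varepsilon$.

Choose a neighbourhood $D\Subset\Omega'$ of $\mathcal A$ in which $-\Delta y_c\le b-3\beta$, with $\beta>0$. The function $V=Su_h-y_c$ is at least $c$ on $K\setminus D$, and

$$V-\varepsilon\Delta V\ge-\varepsilon(b-3\beta)-\sigma_c-C\sigma_h\quad\text{in }D.$$

By the maximum principle, $V$ has the same lower bound. Hence $(y_c^\sigma-y_h)/\varepsilon\le b-2\beta$ in $\Omega'$. As in Lemma 2.2, $\lambda$ is a bounded function $\mu_h$. Since $S_h\mu_h\ge-\sigma_h\|\mu_h\|_\infty$, that proof gives $\varepsilon\|\mu_h\|_\infty\le C+\sigma_h\|\mu_h\|_\infty$. Thus $\varepsilon\|\mu_h\|_\infty\le C$.

With $v=\mu_h+(y_d^\sigma-y_h)/\nu$, we have $u_h=\Pi(S_hv+\varepsilon\mu_h)$. Define $u=\Pi(Sv+\varepsilon\mu_h)$. By duality, $S-S_h$ also has norm at most $\sigma_h$ in $L^1(\Omega)$. Therefore

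$$\varepsilon\|u-u_h\|_\infty+\|u-u_h\|_{L^1(\Omega)}\le C\sigma_h .$$

Splitting the Green function at the distance $\sqrt\varepsilon$ gives $\|S(u-u_h)\|_\infty\le C\sigma_h|\log\varepsilon|$.

The pair $(u,\mu_h)$ satisfies the sufficient optimality conditions of the undiscretized regularized problem with the data

$$y_d^\sigma+Su-y_h\qquad\text{and}\qquad y_c^\sigma+Su-y_h+\varepsilon(u-u_h).$$

Their noise level is at most $C\delta_h$. We apply the three theorems to $u$ and add $\|u-u_h\|_\infty\le C\sigma_h/\varepsilon$. □

**Remark 7.2.** Assumptions (B) and (C) imply $-\Delta y_c=\bar u<b$ on $\mathcal A$. For the finite elements above and uniformly bounded $y_d^\sigma$, we then obtain

$$\|u_h-\bar u\|_\infty\le C\Big(\sqrt\varepsilon+\frac{\sigma_c+\sigma_d^2+h^2|\log h|^2|\log\varepsilon|}\varepsilon\Big).$$

This estimate couples the three quantities whose balance is mentioned in [8]. We do not claim that its dependence on $h$ or $\sigma_d$ is sharp.
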